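\documentclass[aps,preprint,superscriptaddress]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Limits of Synchronization via Dynamical Inhibition
-- Optimal Linear Interactions with $n$ Compartments --}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine all describing functions that can be produced, within a given mean latency $\mu$, by a pulse generator followed by a stable linear system of $n$ compartments with non-negative couplings. At any one frequency $\Omega$, every such system, whatever its branches and feedback loops, is matched exactly by a cascade of $n$ identical lags with an instantaneous bypass and no greater latency. We then apply this result to the phase equation for weakly and globally coupled inhibitory Stuart-Landau oscillators. Such an interaction can be effectively attractive if and only if $\Omega\mu>c_n$, where $c_1=\infty$, $c_2=2$, $c_3=\sqrt3$, $c_4\approx1.656$, and $c_n$ tends to about $1.380$. The second-order lag of Aonishi and Okada attains $c_2$, whereas the bypass is needed for $n\geq4$. Below this threshold, the time-averaged order parameter tends to zero with increasing system size for almost every initial state, even if the interactions are drawn independently at random. We also obtain the exact latency margin of a first-order negative feedback loop closed through any such system.
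\end{abstract}

\maketitle

Inhibition can synchronize a population of oscillators if it arrives late enough in the cycle \cite{vreeswijk}. In a biological system, the necessary lag is built up as the signal passes through a number of compartments, such as the states of a receptor or the segments of a dendrite. These compartments also smear out the signal, so the lag is paid for both in time and in amplitude. How much synchronization can be obtained from a given number of compartments and a given time is not obvious, because the compartments may be connected through branches and feedback loops.

Aonishi and Okada \cite{ao} showed that, for weakly coupled Stuart-Landau (SL) oscillators, the dynamics of an interaction enter the phase equation through one complex number, the {\it describing function}. They modeled an inhibitory synapse by a pulse generator followed by a second-order lag system (SOLS). With equal time constants $\tau$, this interaction is effectively attractive when $\Omega\tau>1$, and they related its failure at lower frequencies to the loss of synchronization near 20 Hz in the hippocampal area CA1. This leaves open how much better a different interaction could do.

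Previous studies bear on this question from three sides. When the number of compartments is unrestricted, Watanabe {\it et al.} optimized a coupling filter of arbitrary sign under an $L^2$ constraint \cite{watanabe}, and Bernard and Crauste proved that a discrete delay gives the smallest stability margin of a scalar feedback loop among non-negative kernels \cite{bernard}. The latter work is the closest to ours, and its comparison kernel already combines an instantaneous and a delayed path. When the compartments form a cascade, the trade-off between gain and phase is given by the secant condition and its extensions \cite{secant,chaffey}. For an arbitrary network of $n$ states, there are bounds on the eigenvalues \cite{dd,baumann}, on the peak of the power spectrum \cite{jia}, and on the variability of the transit time \cite{aldous,ocinneide}. To our knowledge, the combinations of gain, phase and latency that an arbitrary network can realize have not been determined.

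In this paper, we determine them for every $n$. We use the argument of Dmitriev and Dynkin \cite{dd}, in which a vector field must point into a convex polygon at each of its vertices. This argument is planar, while gain, phase and latency make up three dimensions. The new step is to introduce a second polygon, obtained by dividing the response of each compartment by its latency, and to run one induction through both polygons.

The first half of the paper contains the proof for a general interaction. In the second half, we return to the network of interneurons and derive the lowest synchronization frequency, the greatest synchronizing strength, and their counterparts for a feedback loop and for quenched random interactions. All our statements about synchronization concern the phase equation of Ref.~\cite{ao}, which we take as the starting point. We assume throughout that the dynamics following the pulse generator are linear.

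First, we specify the interactions. The pulse train $u(t)$ drives the system
\begin{equation}
\frac{dy}{dt}=My+bu,\qquad \mbox{output}=c^{T}y+du,
\label{eq.sys}
\end{equation}
where $y$ has at most $n$ components. The off-diagonal entries of $M$ and all entries of $b$, $c$ and $d$ are non-negative, and the eigenvalues of $M$ have negative real parts. We normalize the transfer function $G(s)=d+c^T(s-M)^{-1}b$ by $G(0)=1$, which fixes the total inhibition delivered per pulse. We call $G$ an {\it $n$-compartment interaction}. Its {\it latency} is the mean of its impulse response, $\mu=-G'(0)$. An example is the {\it bypassed cascade}
\begin{equation}
G(s)=1-p+\frac{p}{(1+s\tau)^n},\qquad 0\leq p\leq1,
\label{eq.bypass}
\end{equation}
whose latency is $pn\tau$. The SOLS with equal time constants is the case $n=2$, $p=1$.

Let $x_n$ be the smallest positive root of $\re(1+ix)^{n+1}=1$, with $x_n=\infty$ if there is none. Our main result is the following.

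\medskip
\noindent{\bf (I)} {\it Let $G$ be an $n$-compartment interaction with latency $\mu>0$, and let $\Omega>0$. There are a unique $p\in(0,1]$ and a unique finite $x\in(0,x_n]$ such that
\begin{equation}
G(i\Omega)=1-p+\frac{p}{(1+ix)^n},
\label{eq.match}
\end{equation}
and they satisfy
\begin{equation}
\Omega\mu\geq pnx.
\label{eq.main}
\end{equation}
Equality holds only if $G$ is the bypassed cascade (\ref{eq.bypass}) with $\tau=x/\Omega$. Equations (\ref{eq.match}) and (\ref{eq.main}) also hold if $G$ and $\mu$ are averages over any ensemble of $n$-compartment interactions, with $0<\mu<\infty$.}
\medskip

Thus, the values of $G(i\Omega)$ attainable with $\Omega\mu\leq\Lambda$ are exactly the numbers (\ref{eq.match}) with $0\leq p\leq1$, $x\geq0$ and $pnx\leq\Lambda$.

We begin the proof with the geometry of cascades. For complex numbers we write $z\cdot z'=\re(\overline{z}z')$ and $z\times z'=\im(\overline{z}z')$. For $k\geq1$ we define
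\begin{equation}
E_k(x)=\frac{1}{(1-ix)^k},\qquad
Z_k(x)=\frac{E_k(x)-1}{i},\qquad
V_k(x)=\frac{Z_k(x)}{kx}=\frac1k\sum_{l=1}^kE_l(x).
\label{eq.curves}
\end{equation}
These functions extend continuously to $0\leq x\leq\infty$, with $V_k(0)=1$ and $E_k(\infty)=V_k(\infty)=0$. If $x=\tan\alpha$, then $E_k=e^{ik\alpha}\cos^k\alpha$.

Put $R_l(x)=\re(1+ix)^l$. Since $R_{k+1}'=-(k+1)\im(1+ix)^k$, the function $R_{k+1}$ decreases from $1$ while $0<k\alpha<\pi$ and increases while $\pi<k\alpha<2\pi$. Direct calculation gives $x_1=x_2=\infty$ and $x_3=\sqrt6$. For $k\geq4$, we have $R_{k+1}>1$ at $(k+1)\alpha=2\pi$. Hence $\alpha_k=\arctan x_k$ satisfies
\begin{equation}
\pi<k\alpha_k<(k+1)\alpha_k<2\pi\qquad(k\geq3).
\label{eq.alpha}
\end{equation}
For $k\geq3$ it follows that $R_{k+2}(x_k)=1-x_k\im(1+ix_k)^{k+1}>1$, so that $x_{k+1}<x_k$. In particular, for every $k$,
\begin{equation}
R_l(x)<1\qquad(2\leq l\leq k+1,\ \ 0<x<x_k).
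\label{eq.R}
\end{equation}

Differentiation gives $E_k'=ikE_{k+1}$, $Z_k'=kE_{k+1}$ and
\begin{equation}
V_k+xV_k'=E_{k+1},\qquad 2V_k'+xV_k''=i(k+1)E_{k+2}.
\label{eq.tangent}
\end{equation}
From these we obtain
\begin{eqnarray}
Z_k\times E_{k+1}&=&|E_{k+1}|^2\,(1-R_{k+1}),\label{eq.turn}\\
Z_k'\times Z_k''&=&k^2(k+1)|E_{k+2}|^2,\\
x^2\,V_k'\times V_k''&=&\frac{k+1}{k}\,|E_{k+2}|^2\sum_{l=2}^{k+1}(1-R_l).
\end{eqnarray}
By Eq.~(\ref{eq.R}), all three are positive for $0<x<x_k$. Moreover, $\im Z_k=1-\re E_k>0$. Thus the common argument of $Z_k$ and $V_k$ increases strictly from $0$ and stays below $\pi$, and both arcs have positive curvature. The two compact sectors
\begin{equation}
\begin{split}
D_k&=\{pZ_k(x):\ 0\leq p\leq1,\ 0\leq x\leq x_k\},\\
C_k&=\{pV_k(x):\ 0\leq p\leq1,\ 0\leq x\leq x_k\}
\end{split}
\end{equation}
are therefore convex. Each $V_k(x)$ with $x\leq x_k$ is an extreme point of $C_k$. For $0<x<x_k$, the tangent line at this point misses the origin and meets $C_k$ nowhere else.

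We also need a property of the half-disk $H=\{z:|z|^2\leq\re z,\ \im z\geq0\}$.

\medskip
\noindent{\bf (a)} {\it A product of at most $k$ points of $H$ lies in $1+iD_k$.}
\medskip

Each factor has the form $\rho e^{i\alpha}\cos\alpha$ with $0\leq\rho\leq1$ and $0\leq\alpha<\pi/2$, and missing factors can be taken to be $1$. As in the proof of the secant condition \cite{secant}, the concavity of $\log\cos$ shows that the product equals $\rho'E_k(\tan\bar\alpha)$, where $0\leq\rho'\leq1$ and $\bar\alpha$ is the average of the $k$ angles. The convex set $1+iD_k$ contains $1$ and the points $E_k(x)$ with $x\leq x_k$. It also contains $0$: for $k\leq2$ this is $E_k(\infty)$, and for $k\geq3$ it lies between $1$ and the negative number $E_k(\tan(\pi/k))$.

It remains to show that the set contains $E_k(\tan\alpha)$ when $k\geq3$ and $\alpha>\alpha_k$. As $|E_k|$ is decreasing, it suffices to treat $\vartheta=k\alpha\leq2\pi$. In polar coordinates the curve $E_k$ is $1/r=F(\vartheta)$, where $F(\vartheta)=\sec^k(\vartheta/k)$. Since Eq.~(\ref{eq.turn}) vanishes at $x_k$, the tangent line at $E_k(x_k)$ passes through $1$. Writing this line as $1/r=F_0(\vartheta)$, with $F_0''+F_0=0$, we have
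\[
F(\vartheta)-F_0(\vartheta)=\int_{k\alpha_k}^{\vartheta}\sin(\vartheta-t)\,[F''(t)+F(t)]\,dt\geq0,
\]
because $F$ is positive and convex and $\vartheta-k\alpha_k<\pi$. Hence the point lies in the triangle with vertices $0$, $1$ and $E_k(x_k)$. This proves (a).

We now turn to a general interaction, and use the standard correspondence between positive systems and absorbing Markov chains \cite{commault}. Choose the unit of time so that $\Omega=1$. The vector $\eta^T=-c^TM^{-1}=\int_0^\infty c^Te^{Mt}dt$ is non-negative. Compartments with $\eta_j=0$ do not influence the output, and we delete them. For the others, put
\[
q_{jl}=\eta_lM_{lj}/\eta_j\quad(l\neq j),\qquad q_{j0}=c_j/\eta_j,\qquad \pi_j=\eta_jb_j,\qquad\pi_0=d.
\]
Since $\eta^TM+c^T=0$, the variables $\eta_jy_j$ obey the master equation of a chain with jump rates $q_{jl}$ and an absorbing state $0$. The $\pi_j$ sum to $G(0)=1$, and $G(s)=\langle e^{-sT}\rangle$, where $T$ is the absorption time from the initial distribution $\pi$.

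Let $T_j$ be the absorption time from compartment $j$, and set
\begin{equation}
z_j=\langle e^{iT_j}\rangle,\qquad \mu_j=\langle T_j\rangle,\qquad
\zeta_j=\frac{z_j-1}{i},\qquad v_j=\frac{\zeta_j}{\mu_j}.
\end{equation}
We also put $z_0=1$ and $\mu_0=\zeta_0=0$. Conditioning on the first jump gives
\begin{equation}
-iz_j=\sum_{l\geq0}q_{jl}(z_l-z_j),\qquad
-1=\sum_{l\geq0}q_{jl}(\mu_l-\mu_j).
\label{eq.back}
\end{equation}
If we divide the first equation by $i$ and subtract $v_j$ times the second, the absorbing state drops out:
\begin{equation}
v_j-z_j=\sum_{l\geq1}q_{jl}\,\mu_l\,(v_l-v_j).
\label{eq.v}
\end{equation}
For $j\geq1$, the time $T_j$ has a density, so $|z_j|<1$. Thus $\zeta_j$ and $v_j$ have a common argument in $(0,\pi)$. We define the {\it rank} of compartment $j$ by
\[
r(j)=1+\#\{l\geq1:\ \arg\zeta_l<\arg\zeta_j\}\leq n.
\]
The same ranking serves for both polygons. The first polygon yields the following bound.

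\medskip
\noindent{\bf (b)} {\it If $k\geq r(j)$, then $\zeta_j\in D_k$.}
\medskip

Let $P$ be the convex hull of $0$, $1$ and the $z_j$. It is not a segment, for if all $z_j$ were real, Eq.~(\ref{eq.back}) would give $z_j=0$ and then $q_{j0}=0$ for all $j\geq1$. List its vertices counterclockwise as $P_0=1,P_1,P_2,\dots$. For $a\geq1$, the vertex $P_a$ is either $0$ or some $z_j$. In the latter case, Eq.~(\ref{eq.back}) says that $-iP_a$ is a non-negative combination of vectors leading from $P_a$ to points of $P$. In both cases $(P_a-P_{a-1})\times(-iP_a)\geq0$. Together with $0\in P$, this gives
\[
|P_a|^2\leq P_{a-1}\cdot P_a,\qquad P_{a-1}\times P_a\geq0.
\]
The first inequality shows that only the last vertex can be $0$. The two together say that $P_a/P_{a-1}\in H$. By (a), $P_a\in1+iD_k$ whenever $k\geq a$.

The argument of $(P_a-1)/i$ increases strictly with $a\geq1$. Given $j$, take the first $a$ for which it is at least $\arg\zeta_j$. Then $z_j$ lies in the convex hull of $1$, $P_{a-1}$ and $P_a$. The vertices $P_1,\dots,P_{a-1}$ belong to compartments with smaller arguments, so $a\leq r(j)$. This proves (b).

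The second polygon controls the latency.

\medskip
\noindent{\bf (c)} {\it Every $v_j$ lies in $C_n$.}
\medskip

Let $Q$ be the convex hull of $0$, $1$ and the $v_j$. Its vertices in counterclockwise order are $0,Q_0=1,Q_1,Q_2,\dots$, and $\arg Q_a$ increases strictly. We show by induction on $a\geq1$ that
\begin{equation}
Q_a=v_j\ \mbox{ and }\ k\geq r(j)\quad\Longrightarrow\quad v_j\in C_k.
\label{eq.ind}
\end{equation}
Taking $k=n$ then gives $Q\subset C_n$, as required.

Let $L$ be the real-linear functional on the plane with $L(Q_{a-1})=L(Q_a)=1$. Then $L\leq1$ on $Q$, and applying $L$ to Eq.~(\ref{eq.v}) gives $L(z_j)\geq1$. By (b),
\begin{equation}
z_j=1-p+pE_k(x),\qquad0<p\leq1,\quad0<x\leq x_k.
\label{eq.zj}
\end{equation}
Since $L(1)\leq1$, it follows that
\begin{equation}
L(E_k(x))\geq1.
\label{eq.LE}
\end{equation}
In particular, $x$ is finite. Because $\zeta_j=pZ_k(x)$, we can write $v_j=\lambda V_k(x)$ with $\lambda>0$, and we must show that $\lambda\leq1$. For $k=1$ we have $V_1=E_1$, so $1=\lambda L(E_1(x))\geq\lambda$.

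For $k\geq2$ we have $x<x_{k-1}$. Let $\ell=1$ be the equation of the tangent line to $C_{k-1}$ at $V_{k-1}(x)$, with $\ell$ real-linear. By Eqs.~(\ref{eq.tangent}) and (\ref{eq.curves}),
\[
E_k=V_{k-1}+xV_{k-1}',\qquad kV_k=(k-1)V_{k-1}+E_k.
\]
Thus this tangent passes through both $E_k(x)$ and $V_k(x)$. Furthermore, $Q_{a-1}\in C_{k-1}$: either $Q_{a-1}=1$, or it belongs to a compartment of rank at most $k-1$ and the induction hypothesis applies. Hence $\ell(Q_{a-1})\leq1$. Using Eq.~(\ref{eq.LE}), we find
\begin{equation}
\begin{gathered}
(\lambda L-\ell)(v_j)=0,\\
(\lambda L-\ell)(Q_{a-1})\geq\lambda-1,\qquad
(\lambda L-\ell)(E_k(x))\geq\lambda-1.
\end{gathered}
\label{eq.three}
\end{equation}
Now $v_j\times Q_{a-1}<0$, whereas
\[
v_j\times E_k(x)=\frac{\lambda}{kx}\,Z_{k-1}(x)\times E_k(x)>0
\]
by Eq.~(\ref{eq.turn}). So $Q_{a-1}$ and $E_k(x)$ lie strictly on opposite sides of the line through $0$ and $v_j$. A linear functional that vanishes on this line cannot be positive at both. Therefore $\lambda\leq1$, which proves (c).

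To obtain (I), note that
\[
\zeta=\frac{\overline{G(i)}-1}{i}=\sum_{j\geq0}\pi_j\zeta_j\in D_n,\qquad
v=\frac{\zeta}{\mu}=\sum_{j\geq1}\frac{\pi_j\mu_j}{\mu}\,v_j\in C_n,
\]
by (b), (c) and convexity. The same inclusions hold after a further average over an ensemble. Since $\im\zeta>0$, we can write $\zeta=pZ_n(x)$ and $v=\lambda V_n(x')$ with $p,\lambda\in(0,1]$, $x,x'\in(0,x_n]$ and $x'$ finite. The argument of $Z_n$ is strictly increasing, so $x=x'$, and $x$ and $p$ are unique. This gives Eq.~(\ref{eq.match}) and $\mu=pnx/\lambda\geq pnx$.

It remains to consider a single interaction with $\lambda=1$. As $V_n(x)$ is an extreme point of $C_n$, every compartment with $\pi_j>0$ has $v_j=V_n(x)$, and this point is a vertex of $Q$. Suppose in general that $Q_a=v_j=V_k(x)$, with $r(j)\leq k$ and $2\leq k\leq n$. Then Eq.~(\ref{eq.three}) with $\lambda=1$ forces $L=\ell$. The tangent meets $C_{k-1}$ at only one point, so $Q_{a-1}=V_{k-1}(x)$ and $L(1)<1$. Equation (\ref{eq.zj}) and $L(z_j)\geq1$ then give $z_j=E_k(x)$. Descending from $k=n$, we see that $V_1(x),\dots,V_n(x)$ are consecutive vertices. They account for all the compartments, which we label so that $v_k=V_k(x)$.

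For each $k$, the functional $L$ of the edge ending at $v_k$ satisfies $L(z_k)=1$. For $k=1$ this follows from Eq.~(\ref{eq.zj}), since that edge joins $1$ to $E_1(x)$. By Eq.~(\ref{eq.v}), compartment $k$ can therefore jump only to $k-1$ or to $0$. For $k=1$ this gives $z_1=v_1=E_1(x)$ and $q_{10}=1/x$. For $k\geq2$, Eq.~(\ref{eq.back}) becomes $E_k=q_{k,k-1}\,xE_k+q_{k0}Z_k$. Since $Z_k\times E_k=Z_{k-1}\times E_k\neq0$, we get $q_{k0}=0$ and $q_{k,k-1}=1/x$. The system is the bypassed cascade, and the proof of (I) is complete.

The theorem of Aldous and Shepp \cite{aldous} is a low-frequency limit of (I). As $\Omega\to0$, comparing arguments in $\zeta=pZ_n(x)$ gives $(n+1)x\sim\Omega\langle T^2\rangle/\mu$, and comparing moduli gives $\Omega\mu\sim pnx$. Hence $\langle T^2\rangle\geq(1+1/n)\mu^2$.

Next, we apply (I) to the network of interneurons. In the slow time variable, the phase equation of Ref.~\cite{ao} for $N$ oscillators is
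\begin{equation}
\frac{d\phi_j}{dt}=\omega_j+\frac1N\sum_{k=1}^N\im\left(J_{jk}\,e^{i(\phi_k-\phi_j)}\right),
\qquad J_{jk}=-\kappa\,G_{jk}(i\Omega).
\label{eq.phase}
\end{equation}
Here the minus sign represents inhibition, and $\kappa=\sin\theta/(\pi\theta)>0$ is fixed by the half-width $\theta\in(0,\pi)$ of the pulse. We first take all interactions to be identical, $J_{jk}=J$. By (I), replacing them by a suitable bypassed cascade leaves Eq.~(\ref{eq.phase}) unchanged and does not increase the latency. Any quantity derived from this equation, including the critical deviation $\sigma_c$ of Ref.~\cite{ao}, can therefore be optimized over the two parameters $p$ and $x$ alone.

The basic such quantity is $\re J$. For equal $\omega_j$, the linearization about the in-phase state has the eigenvalue $-\re J$ with multiplicity $N-1$, besides the neutral rotation. This state is thus exponentially stable exactly when $\re J>0$, and it then persists under small detuning. In this case we call the interaction {\it attractive}. For a Lorentzian distribution of the $\omega_j$ with half-width $\Delta$, the synchronized branch at $N=\infty$ is known to be $|m|^2=1-2\Delta/\re J$ \cite{sakaguchi,ott}, where $m=N^{-1}\sum_je^{i\phi_j}$. The critical width is then $\re J/2$.

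Accordingly, let $S_n(\Lambda)$ be the maximum of $\re J/\kappa=-\re G(i\Omega)$ over all $n$-compartment interactions with $\Omega\mu\leq\Lambda$. For $n=1$, Eq.~(\ref{eq.match}) gives $S_1<0$, and we set $c_1=\infty$. For $n\geq2$, put $f(x)=1-\re E_n(x)$ and $\tilde x=\tan(\pi/(n+1))$.

\medskip
\noindent{\bf (II)} {\it For $n\geq2$, the equation $xf'(x)=f(x)$ has a unique root $\hat x$ in $(0,\tilde x)$, and
\begin{equation}
S_n(\Lambda)=\left\{
\begin{array}{ll}
\Lambda f(\hat x)/(n\hat x)-1,&\quad0\leq\Lambda\leq n\hat x,\\
-\re(1+i\Lambda/n)^{-n},&\quad n\hat x\leq\Lambda\leq n\tilde x,\\
\cos^{n+1}(\pi/(n+1)),&\quad\Lambda\geq n\tilde x.
\end{array}\right.
\label{eq.S}
\end{equation}
An attractive $n$-compartment interaction with latency at most $\mu$ exists if and only if $\Omega\mu>c_n$, where
\begin{equation}
c_2=2,\qquad c_3=\sqrt3,\qquad c_n=\frac{n\hat x}{f(\hat x)}\quad(n\geq4).
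\label{eq.cn}
\end{equation}
The optimal interaction at $\Lambda=c_n$ is unique. It is the plain cascade for $n=2,3$, and a bypassed cascade with $p=1/f(\hat x)<1$ for $n\geq4$.}
\medskip

By (I), we have to maximize $pf(x)-1$ over $0<x\leq x_n$, with $p=\min\{1,\Lambda/(nx)\}$. Since $f'=n\im E_{n+1}$ and $(n+1)\arctan x_n<2\pi$, the function $f$ increases up to $\tilde x$ and decreases from there to $x_n$. Its maximum is $1+\cos^{n+1}(\pi/(n+1))$. The function $h=xf'-f$ vanishes at $0$ and is negative from $\tilde x$ to $x_n$. Its derivative $n(n+1)x\re E_{n+2}$ changes sign just once in $(0,\tilde x)$, from positive to negative. So $h$ has a single zero $\hat x$, and $f(x)/x$ increases before $\hat x$ and decreases after it. Now $pf(x)$ equals $f(x)$ for $x\leq\Lambda/n$ and $\Lambda f(x)/(nx)$ for $x\geq\Lambda/n$. In the three ranges of Eq.~(\ref{eq.S}), its maximum is therefore at $\hat x$, $\Lambda/n$ and $\tilde x$, respectively.

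To locate the zero of $S_n$, let $x_*=\tan(\pi/2n)$. Then $f(x_*)=1$ and
\[
h(x_*)+1=n\sin\frac{\pi}{2n}\,\cos^{n+1}\frac{\pi}{2n}.
\]
The right side equals $1/2$, $27/32$ and $1.03\dots$ for $n=2$, $3$ and $4$. It increases with $n$, because $\alpha^{-1}\sin\alpha$ decreases with $\alpha$, $-\alpha^{-2}\log\cos\alpha$ increases with $\alpha$, and $(n+1)/n^2$ decreases with $n$. For $n=2,3$ we thus have $\hat x<x_*$, and the zero is $\Lambda=nx_*$, in the second range. For $n\geq4$ we have $\hat x>x_*$, so $f(\hat x)>1$ and the zero is in the first range. In both cases the maximizing $p$ and $x$ are unique and satisfy $pnx=\Lambda$, so uniqueness of the interaction follows from the equality case of (I). This proves (II).

Since $f'>0$ at the maximizer, the optimal interaction, held fixed, becomes attractive as soon as $\Omega$ rises above $c_n/\mu$. Hence $c_n/\mu$ is exactly the lowest onset frequency. For any non-negative kernel, the inequality $1-\cos t\leq t/c_\infty$, also used in Ref.~\cite{bernard}, gives the lower bound
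\[
c_\infty=\min_{t>0}\frac{t}{1-\cos t}=1.380\dots.
\]
As $E_n(t/n)\to e^{it}$, we have $c_n\to c_\infty$.

\begin{table}
\caption{The threshold $c_n$, the bypassed fraction $1-p$ that attains it, and the largest value of $S_n$, evaluated from Eqs.~(\ref{eq.S}) and (\ref{eq.cn}).}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{cccccccc}
$n$&2&3&4&5&6&7&$\infty$\\
\hline
$c_n$&2&1.732&1.656&1.614&1.583&1.559&1.380\\
$1-p$&0&0&0.02&0.09&0.14&0.18&0.41\\
$\max S_n$&0.125&0.250&0.347&0.422&0.482&0.531&1
\end{tabular}
\end{ruledtabular}
\end{table}

Table \ref{tab} shows how far the model of Ref.~\cite{ao} can be improved. With two compartments, neither its onset frequency nor its peak value of $\re J$ can be bettered. A third compartment doubles the peak. If the latency is such that the SOLS fails below 20 Hz, then three compartments with the same latency can reach 17.3 Hz and four can reach 16.6 Hz, but no number of them can go below 13.8 Hz. From $n=7$ on, the bypassed cascade has a lower onset than even a distortion-free delay, whose threshold is $\Omega\mu=\pi/2$. This is so although the bypass by itself is repulsive: delivering part of the inhibition at once lets the remainder arrive at a more favorable phase for the same mean latency. The gain is confined to a band of frequencies, since $G(i\Omega)\to1-p>0$ as $\Omega\to\infty$.

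Result (I) can also be used without weak coupling, for the linear stability of a steady state. Consider a population rate that relaxes at rate $\beta$ and inhibits itself through $G$ with gain $K$. Its characteristic equation is
\begin{equation}
s+\beta+KG(s)=0,\qquad0\leq\beta<K.
\label{eq.loop}
\end{equation}
Bernard and Crauste \cite{bernard} proved stability for $\mu<\arccos(-\beta/K)/\sqrt{K^2-\beta^2}$. We can replace this by the exact margin for each $n$.

\medskip
\noindent{\bf (III)} {\it Let $G$ be an $n$-compartment interaction, $n\geq2$. If $\beta/K>\cos^{n+1}(\pi/(n+1))$, all roots of Eq.~(\ref{eq.loop}) have negative real parts. Otherwise, let $\xi$ be the smallest positive solution of $-\re E_n(\xi)=\beta/K$. Then all roots have negative real parts provided that
\begin{equation}
\mu<\mu_*=\frac{n\xi}{K\im E_n(\xi)},
\label{eq.margin}
\end{equation}
and the cascade of $n$ identical lags with latency $\mu_*$ has a purely imaginary root.}
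\medskip

To see this, replace $G(s)$ by $G(\lambda s)$ with $0\leq\lambda\leq1$. At $\lambda=0$ the only root is $-\beta-K$. Roots with $\re s\geq0$ satisfy $|s+\beta|\leq K$, and $s=0$ is never a root. So if stability fails at $\lambda=1$, there is a root $i\nu$ with $\nu>0$ for some $\lambda\in(0,1]$. Applying (I) to $G(\lambda s)$ at frequency $\nu$ gives
\[
pf(x)=1+\beta/K,\qquad Kp\im E_n(x)=\nu,\qquad\nu\lambda\mu\geq pnx.
\]
The first relation requires $\beta/K\leq\cos^{n+1}(\pi/(n+1))$ and $x\geq\xi$. The second shows that $\alpha=\arctan x<\pi/n$, because $n\alpha<2\pi$. Combining the last two, we obtain
\[
\frac{1}{K\mu}\leq\frac{\im E_n(x)}{nx}=\cos^{n+1}\alpha\,\frac{\sin n\alpha}{n\sin\alpha}.
\]
Both factors on the right are positive and decreasing for $0<\alpha<\pi/n$, so $\mu\geq\mu_*$. Conversely, the cascade with $\tau=\mu_*/n$ has the root $iK\im E_n(\xi)$. This proves (III).

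The first assertion is the secant condition \cite{secant}, now valid for arbitrary connections among the $n$ compartments. The margin $\mu_*$ tends to that of Ref.~\cite{bernard} as $n\to\infty$. It is strictly larger for every finite $n$, because $|E_n(\xi)|<1$ and $n\xi>\arccos(-\beta/K)$.

Finally, we return to Eq.~(\ref{eq.phase}) and show that below the threshold there is no macroscopic order of any other kind in $m$, such as partial or time-dependent synchronization. We allow quenched disorder, which was examined numerically in Ref.~\cite{ao} for random time constants. Here the connections among the compartments may be random as well.

\medskip
\noindent{\bf (IV)} {\it Let the $G_{jk}$ be drawn independently from an ensemble of $n$-compartment interactions whose average latency $\bar\mu$ satisfies $\Omega\bar\mu<c_n$. Let $\bar J$ be the mean of $J_{jk}$, and let $B$ be the matrix with off-diagonal entries $J_{jk}-\bar J$ and zero diagonal. For every realization, all natural frequencies $\omega_j$ and almost every initial state,
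\begin{equation}
\limsup_{t\to\infty}\frac1t\int_0^t|m|^2\,dt'\leq\frac1N+\frac{\|B\|}{N\kappa\,|S_n(\Omega\bar\mu)|},
\label{eq.order}
\end{equation}
where $\|B\|$ is the operator norm. The right side equals $1/N$ for identical interactions, and its expectation is $O(N^{-1/2})$ in general.}
\medskip

By the ensemble form of (I), $\gamma=-\re\bar J\geq\kappa|S_n(\Omega\bar\mu)|>0$. The divergence of the vector field in Eq.~(\ref{eq.phase}) is
\[
{\cal D}=-\frac1N\sum_{j\neq k}\re\left(J_{jk}\,e^{i(\phi_k-\phi_j)}\right)\geq\gamma\,(N|m|^2-1)-\|B\|.
\]
We use the familiar fact that a flow on a compact space cannot keep expanding volume (cf.\ Ref.~\cite{ruelle}). The flow is a diffeomorphism of the torus, so its Jacobian $\exp\int_0^t{\cal D}\,dt'$ has mean $1$ over uniformly distributed initial states. For $\delta>0$, the initial states with $\int_0^t{\cal D}\,dt'>\delta t$ therefore have probability at most $e^{-\delta t}$. The Borel-Cantelli lemma at integer times and the boundedness of ${\cal D}$ give $\limsup t^{-1}\int_0^t{\cal D}\,dt'\leq0$ almost everywhere. This yields Eq.~(\ref{eq.order}). By Lata{\l}a's theorem \cite{latala}, an $N\times N$ matrix with independent centered entries bounded by $2\kappa$ has expected norm at most a universal constant times $\kappa\sqrt N$. This proves (IV).

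Thus, within the phase equation, $c_n/\mu$ is a sharp limit. Above it, identical cascades of the form (\ref{eq.bypass}) give stable synchronization for small detuning. Below it, no arrangement of $n$ linear compartments, whether identical or independently drawn for each connection, sustains a macroscopic mean field from a typical initial state.

\begin{thebibliography}{99}

\bibitem{vreeswijk} C. van Vreeswijk, L. F. Abbott, and G. B. Ermentrout, J. Comput. Neurosci. {\bf 1}, 313 (1994).

\bibitem{ao} T. Aonishi and M. Okada, {\it Dynamically Coupled Oscillators -- Cooperative Behavior via Dynamical Interaction --}, arXiv:cond-mat/0207506 (2002).

\bibitem{watanabe} N. Watanabe, Y. Kato, S. Shirasaka, and H. Nakao, {\it Optimization of linear and nonlinear interaction schemes for stable synchronization of weakly coupled limit-cycle oscillators}, arXiv:1901.02721 (2019).

\bibitem{bernard} S. Bernard, {\it Distributed delays stabilize negative feedback loops}, arXiv:0910.4520 (2009); S. Bernard and F. Crauste, {\it Optimal linear stability condition for scalar differential equations with distributed delay}, arXiv:1405.7333 (2014).

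\bibitem{secant} J. J. Tyson and H. G. Othmer, Prog. Theor. Biol. {\bf 5}, 1 (1978); C. D. Thron, Bull. Math. Biol. {\bf 53}, 383 (1991); E. D. Sontag, arXiv:math/0503117 (2005).

\bibitem{chaffey} T. Chaffey, F. Forni, and R. Sepulchre, {\it Graphical nonlinear system analysis}, arXiv:2107.11272 (2021).

\bibitem{dd} N. Dmitriev and E. Dynkin, Izv. Akad. Nauk SSSR Ser. Mat. {\bf 10}, 167 (1946).

\bibitem{baumann} M. Baumann and C. Linnhoff-Popien, {\it Can one hear the size of a clock?}, arXiv:2611.10252 (2026).

\bibitem{jia} C. Jia, {\it Fundamental bounds on the oscillation efficiency of Markov networks}, arXiv:2610.23310 (2026).

\bibitem{aldous} D. Aldous and L. Shepp, Stochastic Models {\bf 3}, 467 (1987).

\bibitem{ocinneide} C. A. O'Cinneide, Ann. Appl. Probab. {\bf 1}, 219 (1991).

\bibitem{commault} C. Commault and S. Mocanu, Int. J. Control {\bf 76}, 566 (2003).

\bibitem{sakaguchi} H. Sakaguchi and Y. Kuramoto, Prog. Theor. Phys. {\bf 76}, 576 (1986).

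\bibitem{ott} E. Ott and T. M. Antonsen, Chaos {\bf 18}, 037113 (2008).

\bibitem{ruelle} D. Ruelle, J. Stat. Phys. {\bf 85}, 1 (1996).

\bibitem{latala} R. Lata{\l}a, Proc. Amer. Math. Soc. {\bf 133}, 1273 (2005).

\end{thebibliography}

\end{document}
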